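\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Resolving individual emitters from superimposed signals: Inverse lumping without permutation invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the dynamics of coupled Markovian emitters, such as ion channels, are determined by the sum of their signals. Jula Vanegas et al.\ proved this for two-state emitters that are permutation invariant and conditionally independent. We show that, outside an algebraic hypersurface of parameters, permutation invariance is not needed. The law of the sum, which is then no longer Markovian, determines all $\ell 2^\ell$ parameters of a conditionally independent chain on $\{0,1\}^\ell$ up to the numbering of the emitters. The theorem extends to several types of emitters with any finite number of distinct amplitudes. We also strengthen the original result without any exceptional set: for $\ell\ge3$, four consecutive values of the sum identify a vector norm dependent chain among chains in which every emitter has its own parameters, subject to a sign condition. Versions for continuous time and for Gaussian noise are included.
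\end{abstract}

\section{Introduction}

\subsection{Motivation}
Many experiments record the sum of several switching signals, none of which is accessible by itself. Recovering the joint dynamics from this sum was named the \emph{inverse lumping problem} by \citet{JV}. They solved it for $\ell$ two-state emitters under two assumptions: the emitters are interchangeable (\emph{permutation invariance}), and given the present configuration they move independently (\emph{conditional independence}). These assumptions lead to their vector norm dependent (VND) chains, which have $2\ell$ parameters. The sum of a VND chain is a Markov chain. Its transition matrix determines the parameters, provided that one sign condition is imposed when $\ell$ is even.

Permutation invariance is central to that argument. Without it a conditionally independent chain has $\ell2^\ell$ parameters, the sum is in general not Markovian, and up to $\binom{\ell}{\lfloor \ell/2\rfloor}$ configurations with different dynamics produce the same signal. The purpose of this paper is to show that the inverse lumping problem can nevertheless be solved.

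\subsection{Ion channel ensembles}
A voltage-clamp experiment measures the total current through all channels in a membrane. The channels may be of different kinds, may interact mainly with their neighbours, and may have subconductance levels. \citet{Porta} suggested that one channel can drive the others. \citet{JV} found competitive gating in ryanodine receptors and remarked that their recordings could not decide whether a driver is responsible. A model with a driver is not permutation invariant, so an identifiability theory without this assumption is needed before the question can be studied statistically.

\subsection{Contribution of this paper}
Our main result is Theorem~\ref{thm:main}. It concerns conditionally independent emitters of any number of types, each with finitely many distinct amplitudes. For all parameters outside a hypersurface, the law of the sum determines the dynamics, up to relabelling and up to the same kind of ambiguity as in the VND model. For one type of two-state emitters this is the theorem of \citet{JV}. At the other extreme, it covers all conditionally independent chains on $\{0,1\}^\ell$, with no sign condition (Corollary~\ref{cor:binary}). In that case the number of consecutive observations required is of order exactly $\ell/\log\ell$ (Theorem~\ref{thm:window}).

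VND chains form a null set in the larger models, so Theorem~\ref{thm:main} does not say whether unequal emitters can imitate equal ones. Theorem~\ref{thm:exact} treats this question with no exceptional set. For $\ell\ge 3$, norm dependent emitters with individual parameters cannot imitate a VND chain if they satisfy a natural sign condition. Examples show that neither hypothesis can be omitted. Theorem~\ref{thm:cont} is a continuous-time counterpart of the main theorem, and Section~\ref{sec:hmm} treats noisy observations.

\subsection{Literature review}
\citet{R24} proved consistency of a minimum distance estimator in the VND model. \citet{RL} introduced a permutation invariant model in continuous time. They proved identifiability for two-state emitters without a sign condition, and extended it to more states under an informativity condition related to Diophantine equations. They describe the extension of the discrete-time model to three or more states as unclear, with identifiability as a central difficulty. To our knowledge these are the strongest results on inverse lumping so far. Theorem~\ref{thm:main} gives the discrete-time extension for almost all parameters, with no arithmetic condition on the amplitudes. Earlier, \citet{DM} studied independent channels of several types, and \citet{Ball} studied superpositions of interacting channels.

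A function of a Markov chain determines its transition matrix at best up to a block diagonal similarity. This is classical \citep{Gilbert,Kienker}, and \citet{Larget} gave a canonical form. Our Lemma~\ref{lem:sim} is a version of this fact. The new step is to show that conditional independence removes the similarity. Generic identifiability of hidden Markov models is due to \citet{Petrie}, see also \citet{AMR}, and \citet{Huang} obtained logarithmic observation windows. Those results take the emission probabilities to be generic, so they do not apply to the sum. From this literature we borrow the method of checking a rank condition at one convenient parameter.

\section{Theoretical framework}

\subsection{Setup}
There are $m$ \emph{types} of emitters. Type $j$ comprises $\ell_j\ge1$ emitters with states $0,\dots,d_j$, where $d_j\ge1$, and \emph{amplitudes}
\[
0=c_{j,0}<c_{j,1}<\dots<c_{j,d_j}.
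\]
Let $X_k$ be the configuration of all $\ell=\sum_j\ell_j$ emitters at time $k\in\mathbb N_0$, and let $S_k$ be the sum of their amplitudes. The \emph{occupation vector} $n=(n_{j,a})$ of a configuration counts the emitters of type $j$ in state $a$. We write $\cN$ for the set of occupation vectors and $|n|=\sum_{j,a}c_{j,a}n_{j,a}$ for the \emph{level} of $n$. Put $\cN_r=\{n\in\cN:|n|=r\}$. The set $\cN_0$ has a single element $o$.

\begin{defi}[Coupled emitter model]
For each $j$ fix a map $h_j$ on $\cN$ with $h_j(n)\ne h_j(o)$ for all $n\ne o$. In the corresponding model $(X_k)$ is a homogeneous Markov chain. Given a configuration with occupation vector $n$, the emitters move independently. An emitter of type $j$ in state $a$ moves to state $b$ with a probability $p_j(a,b\mid n)$ that depends on $n$ only through $h_j(n)$.
\end{defi}

The parameter $\theta$ consists of one probability vector $p_j(a,\cdot\mid n)$ for each triple $(j,a,h_j(n))$ with $n_{j,a}>0$. We use the entries with $b\ge1$ as coordinates. The parameter set $\Theta\subset\R^D$ is then a product of simplices, with interior $\Theta^\circ$. The transition matrix of $(X_k)$ is denoted by $M$, and objects belonging to a second parameter $\theta'$ carry a prime.

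\begin{example}\label{ex:models}
We speak of \emph{norm coupling} if $h_j(n)=|n|$ and of \emph{full coupling} if $h_j(n)=n$. In (a)--(c) let all $d_j=1$ and $c_{j,1}=1$.
\begin{enumerate}
\item[(a)] For $m=1$ we obtain the VND model. In the notation of \citet{JV}, $p_1(0,0\mid n)=\lambda_{|n|}$ and $p_1(1,1\mid n)=\eta_{|n|}$.
\item[(b)] For $m=\ell$ and full coupling we obtain all conditionally independent chains on $\{0,1\}^\ell$.
\item[(c)] For $m=2$, $\ell_1=1$ and full coupling we obtain one driver with $\ell-1$ interchangeable followers.
\item[(d)] For $m=1$, $c_{1,a}=a$ and norm coupling we obtain VND chains with equally spaced subconductance levels.
\end{enumerate}
\end{example}

A \emph{relabelling} is a permutation $\sigma$ of the types such that $j$ and $\sigma(j)$ have the same number of emitters and the same amplitudes. It does not affect the sum.

\subsection{Lumping to occupation vectors}
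The occupation vector of $X_k$ is a Markov chain. Its transition matrix $L$ is given by the generating polynomials
\begin{equation}\label{eq:gen}
f_n(z):=\sum_{n'\in\cN}L_{n,n'}z^{n'}
=\prod_{j,a}\Big(\sum_b p_j(a,b\mid n)\,z_{j,b}\Big)^{n_{j,a}},
\end{equation}
where $z^{n'}=\prod_{j,b}z_{j,b}^{n'_{j,b}}$. Let $L_{rs}$ be the block of $L$ with rows in $\cN_r$ and columns in $\cN_s$. With $\one$ a column of ones, we have for every initial distribution with $\mathbb P(S_1=0)>0$
\begin{equation}\label{eq:word}
\mathbb P(S_2=v_1,\dots,S_{k+1}=v_k\mid S_1=0)=L_{0v_1}L_{v_1v_2}\cdots L_{v_{k-1}v_k}\one .
\end{equation}

Call a matrix $T$ \emph{admissible} if it is invertible, block diagonal with respect to the levels, and $T\one=\one$. Its blocks are denoted by $T_r$, and $T_0=1$. The probabilities \eqref{eq:word} do not change when $L$ is replaced by $T^{-1}LT$.

\begin{rem}\label{rem:need}
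If $\theta\in\Theta^\circ$ and $T$ is admissible and close to the identity, then $T^{-1}LT$ is again a transition matrix. For almost every $\theta$, different $T$ give different matrices, because the matrices $O_r$ in \eqref{eq:O} are invertible. In Example~\ref{ex:models}(b) a family of Markov chains of dimension $\binom{2\ell}{\ell}-2^\ell$ therefore shares the probabilities \eqref{eq:word}. So conditional independence cannot simply be dropped as well.
\end{rem}

\subsection{Inverse lumping and identifiability}\label{sec:main}
The polynomial \eqref{eq:gen} does not change when two factors with the same exponent are exchanged. The following condition fixes their order.

\begin{defi}[Persistence]
A parameter is \emph{persistent} if $p_j(a,a\mid n)\ge p_j(b,a\mid n)$ whenever $n_{j,a}=n_{j,b}>0$.
\end{defi}

The condition is void if all $\ell_j=1$. In the VND model it is void for odd $\ell$, and for even $\ell$ it is the condition $\lambda_{\ell/2}\ge1-\eta_{\ell/2}$ of \citet{JV}. We now state the main result, which is proved in Appendix~\ref{app:main}.

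\begin{thm}[Inverse lumping identifiability for coupled emitters]\label{thm:main}
Fix a coupled emitter model and put $K=2\max_r|\cN_r|+1$. There is a nonzero polynomial $\Delta$ on $\R^D$ with the following property. Let $\theta\in\Theta^\circ$ satisfy $\Delta(\theta)\ne0$, and let $\theta'\in\Theta$ be arbitrary. Suppose that $(S_1,\dots,S_K)$ has the same law under $\theta$ and $\theta'$, for some choice of the two initial distributions. Then, after a relabelling of the second chain:
\begin{enumerate}
\item[(i)] $L'=L$.
\item[(ii)] For all $n$ and $j$ there is a permutation $\pi$ of $\{a:n_{j,a}>0\}$ with $n_{j,\pi(a)}=n_{j,a}$ and $p'_j(a,\cdot\mid n)=p_j(\pi(a),\cdot\mid n)$.
\item[(iii)] If $\theta$ and $\theta'$ are persistent, then $M'=M$.
\end{enumerate}
\end{thm}

Only $\theta$ has to avoid the exceptional set, and the conclusion is global in $\theta'$. Example~\ref{ex:models}(b) gives the following special case.

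\begin{cor}\label{cor:binary}
Consider the Markov chains on $\{0,1\}^\ell$ with transition probabilities
\[
M_{x,y}=\prod_{i=1}^\ell p_i(x)^{y^{(i)}}\big(1-p_i(x)\big)^{1-y^{(i)}},\qquad p_i(x)\in[0,1].
\]
For all $(p_i(x))\in(0,1)^{\ell2^\ell}$ outside an algebraic hypersurface, the law of $(S_1,\dots,S_K)$ with $K=2\binom{\ell}{\lfloor\ell/2\rfloor}+1$ determines $M$ among all these chains, up to a permutation of the coordinates.
\end{cor}

\begin{rem}
In the VND model $L$ is the transition matrix of the sum. Unique factorization in \eqref{eq:gen} then gives (ii) and (iii) for all parameters, which recovers the theorem of \citet{JV}.

With norm coupling and $m\ge2$ types of two-state emitters of amplitude one, persistence is not needed in (iii). Indeed, suppose that $n_{j,0}=n_{j,1}$. Switch one emitter of another type, and switch one emitter of type $j$ in the opposite direction. This gives $n'$ with $|n'|=|n|$ and $n'_{j,0}\ne n'_{j,1}$. At $n'$ the permutation in (ii) is trivial. Hence it is trivial at $n$, unless the two probability vectors coincide.
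\end{rem}

Far fewer observations than stated in Corollary~\ref{cor:binary} are enough.

\begin{thm}[Number of observations]\label{thm:window}
For $\ell\ge7$, Corollary~\ref{cor:binary} holds with $K=2\lceil4\ell/\log_2\ell\rceil+1$. It fails for every $K\le\ell/\log_2(\ell+1)$.
\end{thm}

The proof is also in Appendix~\ref{app:main}. Its counting argument resembles the one for coin weighing in \citet{ER}.

\subsection{Vector norm dependency with individual parameters}\label{sec:exact}
Now let $m=\ell$, with two-state emitters of amplitude one and norm coupling. At level $r$, emitter $i$ moves to state $1$ with probability $\alpha_{i,r}$ if it is in state $0$, and with probability $\beta_{i,r}$ if it is in state $1$. A VND chain has $\alpha_{i,r}=\alpha_r:=1-\lambda_r$ and $\beta_{i,r}=\beta_r:=\eta_r$.

\begin{defi}[Coherence]
Such a chain is \emph{coherent} if its parameters lie in $(0,1)$ and one of the following holds for each $r\in\{1,\dots,\ell-1\}$: $\beta_{i,r}>\alpha_{i,r}$ for all $i$; or $\beta_{i,r}<\alpha_{i,r}$ for all $i$; or $(\alpha_{i,r},\beta_{i,r})$ does not depend on $i$.
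\end{defi}

Every VND chain with parameters in $(0,1)$ is coherent. So is every chain with parameters in $(0,1)$ whose emitters keep their state with probability above $1/2$, as is usual for ion channel recordings.

\begin{thm}[Identifiability of VND chains among unequal emitters]\label{thm:exact}
Let $\ell\ge3$. Suppose that $(S_1,\dots,S_4)$ has the same law for a coherent chain and for a VND chain with parameters $\alpha_r,\beta_r$. Then the coherent chain is itself a VND chain. More precisely, $\alpha_{i,r}=\alpha_r$ for $r<\ell$ and $\beta_{i,r}=\beta_r$ for $r>0$, for all $i$, except that $\alpha_{\ell/2}$ and $\beta_{\ell/2}$ may be exchanged for all $i$ simultaneously when $\ell$ is even.
\end{thm}

For the proof see Appendix~\ref{app:exact}. The next two examples show that both hypotheses are needed, and that the exceptional set in Theorem~\ref{thm:main} cannot be removed in general.

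\begin{example}
Let $\ell=2$, and let the two emitters have equal parameters at levels $0$ and $2$. At level $1$ put $\alpha_{i,1}=x-\varepsilon_i$ and $\beta_{i,1}=x+\varepsilon_i$ with small $\varepsilon_i>0$. Starting from the uniform distribution on level $1$, the configurations $(1,0)$ and $(0,1)$ each have probability $x-x^2+\varepsilon_1\varepsilon_2$ after one step, and $(1,1)$ has probability $x^2-\varepsilon_1\varepsilon_2$. For a symmetric initial distribution the sum is therefore a Markov chain, whose law depends on $\varepsilon_1,\varepsilon_2$ only through their product. It is the law obtained from the VND chain with both numbers equal to $\sqrt{\varepsilon_1\varepsilon_2}$.
\end{example}

\begin{example}
Take a VND chain with $\alpha_r\ne\beta_r$ for some $0<r<\ell$. Modify it at this level by setting $\alpha_{i,r}=\beta_{i,r}=\beta_r$ for $i\le r$ and $\alpha_{i,r}=\beta_{i,r}=\alpha_r$ for $i>r$. From every configuration of level $r$, the next sum is still distributed as the sum of independent binomial variables with parameters $(r,\beta_r)$ and $(\ell-r,\alpha_r)$. The law of the sum process is unchanged, but the new chain is neither coherent nor VND.
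\end{example}

\subsection{Continuous time}\label{sec:cont}
Keep the types and amplitudes, and let the emitters jump one at a time. An emitter of type $j$ in state $a$ jumps to $b\ne a$ at rate $g_j(a,b\mid n)\ge0$. The total jump rate is
\[
q(n)=\sum_{j,a}\sum_{b\ne a}n_{j,a}\,g_j(a,b\mid n).
\]
Here every jump is visible in the sum, and an explicit condition suffices. The proof, given in Appendix~\ref{app:cont}, uses sojourn time densities in the manner of \citet{FR} and \citet{Kienker}.

\begin{thm}\label{thm:cont}
Suppose that all rates are positive and that $q$ is injective on each $\cN_r$. If a second system with the same types and amplitudes gives the same law of $(S_t)_{t\ge0}$, then it has the same rates after a relabelling.
\end{thm}

For one type of two-state emitters the condition on $q$ is void, and we recover Theorem~2.5(iii) of \citet{RL} for positive rates. In general the condition excludes finitely many hyperplanes, both for full coupling and for norm coupling.

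\section{Hidden Markov model}\label{sec:hmm}
Return to discrete time. As in \citet{JV}, suppose that we observe $Y_k=\mu+\nu S_k+\varsigma_{S_k}\xi_k$. The $\xi_k$ are standard normal, independent of each other and of the chain, and the parameters $\mu\in\R$, $\nu>0$ and $\varsigma_r>0$ are unknown.

\begin{prop}
For parameters in $\Theta^\circ$, the law of $(Y_1,\dots,Y_K)$ determines $\mu$, $\nu$, all $\varsigma_r$, and the law of $(S_1,\dots,S_K)$. For two-state emitters of amplitude one it also determines $\ell$.
\end{prop}

\begin{proof}
Distinct normal densities are linearly independent \citep{YS}. The law of $Y_1$ is a normal mixture with one component of positive weight for each level, so these components are determined. In the two-state case their number is $\ell+1$. The smallest and largest means give $\mu$ and $\nu$, and then every component is assigned to its level. The $K$-fold products of the component densities are also linearly independent, and their weights are the probabilities $\mathbb P(S_1=v_1,\dots,S_K=v_K)$.
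\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:exact} therefore hold for noisy observations when both parameters are interior.

\section{Discussion and Outlook}
For almost all parameters, conditional independence alone makes the inverse lumping problem solvable. In particular, almost every chain in the driver model of Example~\ref{ex:models}(c) can be distinguished from every VND chain by the law of the total current.

These are statements about distributions. They give no sample sizes, and levels that are rarely visited will carry little information in practice. The polynomial $\Delta$ is not explicit, and Theorem~\ref{thm:main} compares parameters within one fixed model. Two assumptions are used essentially in the proof: the states of an emitter have distinct amplitudes, and the configuration $o$ has its own parameters. Channels with several closed states, for example, are not covered. It would be interesting to know what can be identified for them.

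\appendix
\section{Proofs of Section 2}

\subsection{Proofs of Section~\ref{sec:main}}\label{app:main}
The proof of Theorem~\ref{thm:main} has three steps. First, equality of the laws gives $L'=T^{-1}LT$ for an admissible $T$. Second, $T$ is algebraic over the parameters of the rows $n\ne o$. Third, since row $o$ has its own parameters, $T$ must preserve the product form of every possible row $o$, and this forces it to be a relabelling.

For a word $v=(v_1,\dots,v_k)$ of levels, define the row and column vectors
\[
\rho(v)=L_{0v_1}L_{v_1v_2}\cdots L_{v_{k-1}v_k},\qquad
\omega(v)=L_{v_1v_2}\cdots L_{v_{k-1}v_k}\one .
\]
For $k=1$ we have $\omega(v)=\one$. Call a parameter \emph{$w$-regular} if two conditions hold for every level $r>0$. The vectors $\rho(v)$ with $k\le w$ and $v_k=r$ span $\R^{\cN_r}$, and so do the vectors $\omega(v)$ with $k\le w$ and $v_1=r$.

\begin{lem}\label{lem:sim}
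Let $\theta\in\Theta^\circ$ be $w$-regular and let $\theta'\in\Theta$. If $(S_1,\dots,S_{2w+1})$ has the same law under both, then $L'=T^{-1}LT$ for an admissible $T$.
\end{lem}

\begin{proof}
Since $\theta\in\Theta^\circ$, the event $S_1=0$ has positive probability. Hence the numbers \eqref{eq:word} agree for $k\le2w$. For $r>0$ choose an invertible matrix $R_r$ whose rows are vectors $\rho(v)$, and an invertible matrix $W_r$ whose columns are vectors $\omega(v)$, the first one being $\one$. All words are of length at most $w$. Put $R_0=W_0=1$, and form $R'_r,W'_r$ from $L'$ with the same words.

The entries of $R_rW_r$ and $R_rL_{rs}W_s$ are among the numbers \eqref{eq:word} with $k\le 2w$. Thus
\[
R_rW_r=R'_rW'_r,\qquad R_rL_{rs}W_s=R'_rL'_{rs}W'_s .
\]
So $R'_r$ and $W'_r$ are invertible, and $T_r:=R_r^{-1}R'_r=W_r(W'_r)^{-1}$ satisfies $L'_{rs}=T_r^{-1}L_{rs}T_s$. The first column of $T_rW'_r=W_r$ gives $T_r\one=\one$.
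\end{proof}

Write $\theta=(\theta_o,\theta_+)$, where $\theta_o$ consists of the vectors $p_j(0,\cdot\mid o)$, and let $D_+$ be the number of coordinates of $\theta_+$. By the assumption on the maps $h_j$, the rows $n\ne o$ of $L$ depend only on $\theta_+$. Put $O_0=1$. For $r>0$ and all levels $s$ define
\begin{equation}\label{eq:O}
O_r=\big(\one,\ L_{rr}\one,\ \dots,\ L_{rr}^{|\cN_r|-1}\one\big),\qquad
C_{rs}=O_r^{-1}L_{rs}O_s .
\end{equation}

We use the following special value $\theta_+^*$. Let $\tau_{j,a}$, $a\ge1$, be the reciprocals of distinct primes. For $n\ne o$, an emitter in state $0$ stays there. An emitter of type $j$ in state $a\ge1$ stays with probability $\tau_{j,a}$ and otherwise moves to $0$. Then $L_{rs}=0$ for $s>r>0$, and $L_{rr}$ is diagonal with the pairwise distinct entries
\[
\tau^n:=\prod_j\prod_{a\ge1}\tau_{j,a}^{n_{j,a}},\qquad n\in\cN_r .
\]
So each $O_r$ is an invertible Vandermonde matrix. Hence $C=(C_{rs})_{r>0,\,s\ge0}$ is a rational function of $\theta_+\in\R^{D_+}$, with rational coefficients, that is defined near $\theta_+^*$.

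\begin{lem}\label{lem:jac}
The differential of $C$ at $\theta_+^*$ is injective.
\end{lem}

\begin{proof}
Let a dot denote the derivative at $\theta_+^*$ in a direction with $\dot C=0$. Put $Z_r=\dot O_rO_r^{-1}$. The first column of $O_r$ is constantly $\one$, so $Z_r\one=0$. The equation $\dot C=0$ reads
\begin{equation}\label{eq:comm}
\dot L_{rs}=Z_rL_{rs}-L_{rs}Z_s\qquad(r>0).
\end{equation}
In particular $\dot L_{rs}=0$ for $s>r>0$.

Introduce the linear forms $y_{j,0}=z_{j,0}$ and $y_{j,a}=\tau_{j,a}z_{j,a}+(1-\tau_{j,a})z_{j,0}$ for $a\ge1$. Then $y^{n'}$ equals $\tau^{n'}z^{n'}$ plus monomials of lower level. For each $r$, the polynomials $y^{n'}$ with $|n'|\le r$ therefore form a basis of the span of the $z^{n'}$ with $|n'|\le r$.

Fix $r>0$ and $n\in\cN_r$. For $n_{j,a}>0$ write
\[
\sum_b\dot p_j(a,b\mid n)z_{j,b}=\sum_b\epsilon_{j,a,b}\,y_{j,b}.
\]
Setting all $z_{j,b}=1$ gives $\sum_b\epsilon_{j,a,b}=0$. With unit vectors $e_{j,a}$, differentiation of \eqref{eq:gen} gives
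\begin{equation}\label{eq:fdot}
\dot f_n=\sum_{j,a:\,n_{j,a}>0}\ \sum_b n_{j,a}\,\epsilon_{j,a,b}\;y^{\,n-e_{j,a}+e_{j,b}} .
\end{equation}
The exponents with $a\ne b$ are pairwise distinct. Their level is above $r$ if $b>a$ and below $r$ if $b<a$. Since $\dot f_n$ contains no monomial of level above $r$, we get $\epsilon_{j,a,b}=0$ for $b>a$. The part of $\dot f_n$ of level $r$ is then a multiple of $z^n$. Hence $\dot L_{rr}$ is diagonal.

For distinct $n,n'\in\cN_r$, equation \eqref{eq:comm} now gives $(Z_r)_{n,n'}(\tau^{n'}-\tau^n)=0$. So $Z_r$ is diagonal, and $Z_r\one=0$ gives $Z_r=0$. Also $Z_0=0$. By \eqref{eq:comm}, $\dot f_n=0$ for all $n\ne o$. Then \eqref{eq:fdot} gives $\epsilon_{j,a,b}=0$ for $a\ne b$, and the sum condition gives $\epsilon_{j,a,a}=0$. Every coordinate of $\theta_+$ occurs in some row $n\ne o$, so $\dot\theta_+=0$.
\end{proof}

For variables $U=(U_{j,b})$ with $b\ge1$, let $\Phi(U)$ be the row vector, indexed by $\cN$, of the coefficients of
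\[
\prod_j\Big(z_{j,0}+\sum_{b\ge1}U_{j,b}z_{j,b}\Big)^{\ell_j}.
\]
Its entry at $n$ is a positive multiple of $U^n:=\prod_j\prod_{b\ge1}U_{j,b}^{n_{j,b}}$, so its entries are linearly independent polynomials. For an admissible $T$ put
\[
\psi_{j,b}(U)=\ell_j^{-1}\big(\Phi(U)T\big)_{o-e_{j,0}+e_{j,b}} .
\]
The next lemma is a graded case of the classical description of the linear automorphisms of a Segre--Veronese variety. We give a direct proof.

\begin{lem}\label{lem:aut}
If $\Phi(\psi(U))=\Phi(U)T$ holds identically, then $T$ is the permutation matrix induced on $\cN$ by a relabelling.
\end{lem}

\begin{proof}
As $T$ is invertible and block diagonal, $\psi_{j,b}$ is a nonzero linear combination of the $U^n$ with $|n|=c_{j,b}>0$. In particular it has no constant term. Let $\delta_{jk}$ be the maximum over $b$ of the total degree of $\psi_{j,b}$ in the variables $U_k:=(U_{k,1},\dots,U_{k,d_k})$. Then $\sum_k\delta_{jk}\ge1$ for each $j$.

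Fix $k$ and choose states $b(j)$ attaining these maxima. The product $\prod_j\psi_{j,b(j)}^{\ell_j}$ is an entry of $\Phi(\psi(U))=\Phi(U)T$, so its degree in $U_k$ is at most $\ell_k$. Thus $\sum_j\ell_j\delta_{jk}\le\ell_k$. Summing over $k$ gives
\[
\ell\le\sum_j\ell_j\sum_k\delta_{jk}\le\sum_k\ell_k=\ell ,
\]
so equality holds throughout. Each $j$ therefore has exactly one $k=\sigma(j)$ with $\delta_{jk}\neq0$, and there $\delta_{jk}=1$. Moreover $\sum_{j:\sigma(j)=k}\ell_j=\ell_k$ for every $k$. Hence $\sigma$ is a permutation and $\ell_{\sigma(j)}=\ell_j$.

Now $\psi_{j,b}$ is a linear form in $U_{\sigma(j)}$ of level $c_{j,b}$. The amplitudes of a type are distinct, so $\psi_{j,b}$ is a nonzero multiple of the one variable $U_{\sigma(j),b'}$ with $c_{\sigma(j),b'}=c_{j,b}$. Thus every amplitude of type $j$ is an amplitude of type $\sigma(j)$. Going around the cycles of $\sigma$ shows that the two sets are equal. So $\sigma$ is a relabelling and $b'=b$.

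Finally, $T\one=\one$ gives
\[
\prod_j\Big(1+\sum_b\psi_{j,b}\Big)^{\ell_j}=\prod_j\Big(1+\sum_bU_{j,b}\Big)^{\ell_j}.
\]
Comparing linear terms yields $\psi_{j,b}=U_{\sigma(j),b}$. The claim follows from the linear independence of the entries of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem with $K=2w+1$ for any $w$ such that some parameter in $\Theta$ is $w$-regular. This includes $w=\max_r|\cN_r|$. Indeed, take $\theta_+^*$ together with a strictly positive row $o$. The constant words $(r,\dots,r)$ give the vectors $L_{0r}L_{rr}^{k-1}$ and $L_{rr}^{k-1}\one$, which span by the Vandermonde determinant.

Suppose first that the coordinates of $\theta\in\Theta^\circ$ are algebraically independent over $\Q$. Then no nonzero polynomial with rational coefficients vanishes at $\theta$. In particular, $\theta$ is $w$-regular and all $O_r$ are invertible. Let $\theta'$ be as in the theorem.

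\emph{Step 1.} Lemma~\ref{lem:sim} gives an admissible $T$ with $L'=T^{-1}LT$. By \eqref{eq:O}, $O'_r=T_r^{-1}O_r$. Hence $O'_r$ is invertible, and
\begin{equation}\label{eq:T}
T_r=O_r(O'_r)^{-1},\qquad C(\theta'_+)=C(\theta_+).
\end{equation}

\emph{Step 2.} By Lemma~\ref{lem:jac}, some $D_+$ entries of $C$ form a map with invertible differential at $\theta_+^*$. Its image contains an open set, so these rational functions are algebraically independent. Their values at $\theta_+$ are then algebraically independent over $\Q$. By \eqref{eq:T}, these values lie in both $\Q(\theta_+)$ and $\Q(\theta'_+)$. The latter field has transcendence degree at most $D_+$, so it is algebraic over the field generated by these values. Thus the coordinates of $\theta'_+$ belong to the field $\mathbb F$ of real numbers algebraic over $\Q(\theta_+)$. By \eqref{eq:T}, so do the entries of $T$.

\emph{Step 3.} Put $u_{j,b}=p_j(0,b\mid o)/p_j(0,0\mid o)$ for $b\ge1$. Row $o$ of $L$ is $L_{o,o}\Phi(u)$. Since $T_0=1$, row $o$ of $L'$ is $L_{o,o}\Phi(u)T$. In particular $L'_{o,o}=L_{o,o}>0$. So the corresponding ratios $u'$ are defined, and $\Phi(u')=\Phi(u)T$. The entries at $o-e_{j,0}+e_{j,b}$ show that $u'=\psi(u)$.

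The polynomials in $\Phi(\psi(U))-\Phi(U)T$ thus vanish at $u$, and their coefficients lie in $\mathbb F$. The coordinates of $\theta_o$ are algebraically independent over $\mathbb F$. So are those of $u$, which are equal in number and generate the same field. Hence these polynomials vanish identically. Lemma~\ref{lem:aut} now proves (i).

\emph{Step 4.} Relabel so that $L'=L$, and compare the two factorizations \eqref{eq:gen} of $f_n$. Every factor is a linear form with coefficient sum one, so proportional factors are equal. The factors belonging to $\theta$ are pairwise distinct, and for each type the two products list the same number of factors. Unique factorization gives (ii). If both parameters are persistent, then
\[
p'_j(a,a\mid n)=p_j(\pi(a),a\mid n)\le p_j(a,a\mid n)=p'_j(\pi^{-1}(a),a\mid n)\le p'_j(a,a\mid n).
\]
So $p_j(\pi(a),a\mid n)=p_j(a,a\mid n)$. By algebraic independence this forces $\pi(a)=a$, which proves (iii).

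It remains to construct $\Delta$. Let $E$ be the set of $\theta\in\Theta^\circ$ for which the conclusion fails for some $\theta'$ and some initial distributions. It is a projection of a set described by finitely many polynomial equations and inequalities. So it is semialgebraic by the Tarski--Seidenberg theorem. We have shown that $E$ contains no point with algebraically independent coordinates. Such points are dense, so $E$ has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial; see \citet[Chapter~2]{BCR} for both facts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\ell\ge7$ and $w=\lceil4\ell/\log_2\ell\rceil$. By the preceding proof it suffices to find one $w$-regular parameter. Put $A=2^\ell-1$. We have $2w+1\le2.86\,\ell+3\le0.2\cdot2^\ell$, and the central binomial coefficient satisfies
\[
\binom{\ell}{\lfloor\ell/2\rfloor}\le2^\ell\sqrt{2/(\pi\ell)}\le0.8\cdot2^\ell\,\ell^{-1/2}\le(A-2w)\,\ell^{-1/2}.
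\]

Arrange the nonzero configurations in a uniformly random order $x_1,\dots,x_A$, with indices modulo $A$. Consider the words $v^i=(\|x_i\|_1,\dots,\|x_{i+w-1}\|_1)$. Fix $i$ and $1\le\delta\le A/2$. Since $\delta+w\le A$, the positions $i,\dots,i+\delta+w-1$ are distinct. Reveal, from left to right, the at most $2w$ configurations that enter $v^i$ or $v^{i+\delta}$. When $x_{i+\delta+k}$ is revealed, $x_{i+k}$ is already known. The conditional probability that their levels agree is at most $\ell^{-1/2}$ by the displayed bound. Hence
\[
\mathbb P(v^i=v^{i+\delta})\le\ell^{-w/2}\le4^{-\ell}.
\]
There are at most $A^2/2<4^\ell$ pairs $(i,\delta)$, so for some order all the words $v^i$ are distinct.

For this order, let the chain move from $x_i$ to $x_{i+1}$ with probability one, and from the zero configuration to the uniform distribution. This chain is conditionally independent. The vector $\omega(v^i)$ is the indicator of $x_i$, and $\rho(v^i)$ is $2^{-\ell}$ times the indicator of $x_{i+w-1}$. So the parameter is $w$-regular.

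Now let $K\le\ell/\log_2(\ell+1)$, and start the chain at zero. The law of $(S_1,\dots,S_K)$ depends continuously on the parameter and lies in a simplex of dimension $(\ell+1)^K-1<\ell2^\ell$. By invariance of domain, this map is not injective on any open ball. Given a hypersurface, choose a ball in $\Theta^\circ$ that avoids it and is disjoint from its own images under nontrivial relabellings. Two points of this ball with the same law contradict the conclusion of the corollary.
\end{proof}

\subsection{Proof of Section~\ref{sec:exact}}\label{app:exact}
We need a strict form of Newton's inequalities. Let $H(u)=\sum_k\kappa_ku^k$ be a nonzero real polynomial with only real roots, and put $\kappa_{-1}=0$. Then
\begin{equation}\label{eq:newton}
\kappa_k^2>\kappa_{k-1}\kappa_{k+1}\qquad\text{whenever }\operatorname{ord}_0H\le k\le\deg H .
\end{equation}
For $k=0$ this is clear. For $k\ge1$, the derivative $P=H^{(k-1)}$ is nonconstant and has only real roots. By Rolle's theorem, a multiple root of $P$ at $0$ would force $\operatorname{ord}_0H\ge k+1$. So $0$ is at most a simple root of $P$, and therefore $P'(0)^2>P(0)P''(0)$. Indeed, this is obvious if $P(0)=0$, and otherwise the difference is $P(0)^2\sum\zeta^{-2}$, summed over the roots $\zeta$ of $P$. The inequality says $k\kappa_k^2>(k+1)\kappa_{k-1}\kappa_{k+1}$, which implies \eqref{eq:newton}.

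The following lemma uses a Wronskian argument of the kind familiar from the theory of real stable polynomials.

\begin{lem}\label{lem:mult}
Let $0<r<\ell$, and let $\alpha_i,\beta_i$ be real numbers such that $\beta_1-\alpha_1,\dots,\beta_\ell-\alpha_\ell$ are all positive or all negative. Put
\begin{equation}\label{eq:F}
F(t)=\sum_{\substack{I\subset\{1,\dots,\ell\}\\|I|=r}}\ \prod_{i\in I}(t-\beta_i)\prod_{i\notin I}(t-\alpha_i).
\end{equation}
For $t_0\in\R$ let $k_\alpha=|\{i:\alpha_i=t_0\}|$ and $k_\beta=|\{i:\beta_i=t_0\}|$. The order of vanishing of $F$ at $t_0$ equals $k_\alpha-r$ if $k_\alpha\ge r$, equals $k_\beta-(\ell-r)$ if $k_\beta\ge\ell-r$, and is at most one otherwise.
\end{lem}

\begin{proof}
Suppose that $k_\alpha\ge r$, and let $J=\{i:\alpha_i=t_0\}$. Every summand in \eqref{eq:F} vanishes to order at least $k_\alpha-r$, with equality exactly when $I\subset J$. For such $I$, the coefficient of $(t-t_0)^{k_\alpha-r}$ is $\prod_{i\in I}(\alpha_i-\beta_i)\prod_{i\notin J}(t_0-\alpha_i)$. These numbers are nonzero and have the same sign, so they do not cancel. The case $k_\beta\ge\ell-r$ is symmetric.

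Now let $k_\alpha\le r-1$, $k_\beta\le\ell-r-1$ and $F(t_0)=0$. Note that $F(t)$ is the coefficient of $u^r$ in $\prod_i\big((t-\alpha_i)+(t-\beta_i)u\big)$. Let $\gamma$ be the coefficient of $u^{r-1}$ in this product at $t=t_0$, and put
\[
H_i(u)=\prod_{j\ne i}\big((t_0-\alpha_j)+(t_0-\beta_j)u\big)=\sum_k\kappa_{i,k}u^k .
\]
Then $F'(t_0)=\sum_i(\kappa_{i,r}+\kappa_{i,r-1})$, and for every $i$
\begin{align*}
0&=(t_0-\alpha_i)\kappa_{i,r}+(t_0-\beta_i)\kappa_{i,r-1},\\
\gamma&=(t_0-\alpha_i)\kappa_{i,r-1}+(t_0-\beta_i)\kappa_{i,r-2}.
\end{align*}
Multiply the second equation by $\kappa_{i,r}+\kappa_{i,r-1}$, subtract the first multiplied by $\kappa_{i,r-1}+\kappa_{i,r-2}$, and sum over $i$. This gives
\[
\gamma F'(t_0)=\sum_i(\beta_i-\alpha_i)\big(\kappa_{i,r-1}^2-\kappa_{i,r-2}\kappa_{i,r}\big).
\]
Each $H_i$ is nonzero and has only real roots. Moreover, $\operatorname{ord}_0H_i\le k_\alpha\le r-1$ and $\deg H_i\ge\ell-1-k_\beta\ge r$. By \eqref{eq:newton}, all terms on the right are nonzero and have the same sign. Hence $F'(t_0)\ne0$.
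\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $S$ is a sum of independent Bernoulli variables with success probabilities $p_i$, then
\[
\prod_i(t-p_i)=\sum_k(-1)^k\,\mathbb E\binom Sk\,t^{\ell-k}.
\]
By linearity, the law of a mixture of such sums determines the corresponding mixture of these polynomials. All conditioning events below have positive probability for the coherent chain, and hence for both chains.

Conditioning $S_2$ on $S_1=0$ gives $\prod_i(t-\alpha_{i,0})=(t-\alpha_0)^\ell$, so $\alpha_{i,0}=\alpha_0$ for all $i$. In the same way $\beta_{i,\ell}=\beta_\ell$.

Fix $0<r<\ell$. The statement is symmetric under exchanging the states $0$ and $1$, so we may assume $r\le\ell/2$. Then $\ell-r\ge2$. We drop the index $r$ from the parameters. Given $S_1=0$ and $S_2=r$, the configuration $X_2$ is uniform on level $r$. The conditional law of $S_3$ therefore gives
\begin{equation}\label{eq:match}
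F(t)=\binom\ell r(t-\alpha)^{\ell-r}(t-\beta)^r,
\end{equation}
with $F$ as in \eqref{eq:F}. If $(\alpha_i,\beta_i)$ does not depend on $i$, the claim follows by comparing roots.

Otherwise Lemma~\ref{lem:mult} applies. At $t_0=\alpha$ the order of $F$ is at least $\ell-r\ge2$. Hence $k_\alpha-r\ge\ell-r$ or $k_\beta\ge2(\ell-r)$. This leaves two cases: either $\alpha_i=\alpha$ for all $i$, or $r=\ell/2$ and $\beta_i=\alpha$ for all $i$.

In the first case, cancel $(t-\alpha)^{\ell-r}$ in \eqref{eq:match} and put $x=t-\beta$. We obtain
\[
\sum_{|I|=r}\ \prod_{i\in I}\big(x-(\beta_i-\beta)\big)=\binom\ell r x^r .
\]
The coefficient of $x^{r-1}$ gives $\sum_i(\beta_i-\beta)=0$. If $r\ge2$, the coefficient of $x^{r-2}$ gives $\sum_{i<j}(\beta_i-\beta)(\beta_j-\beta)=0$. Then $\sum_i(\beta_i-\beta)^2=0$, as required. In the second case $r=\ell/2\ge2$, and the same argument applied to the complements of the sets $I$ gives $\alpha_i=\beta$ for all $i$.

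There remains the first case with $r=1$, where we know that $\alpha_i=\alpha$ and $\sum_i\beta_i=\ell\beta$. Given $(S_1,S_2,S_3)=(0,1,1)$, the probability that $j$ is the emitter in state $1$ at time $3$ is proportional to
\[
(1-\alpha)\beta_j+\alpha\sum_{i\ne j}(1-\beta_i)=\beta_j+\alpha\big(\ell(1-\beta)-1\big).
\]
This probability therefore equals $1/\ell+\chi(\beta_j-\beta)$ for a constant $\chi>0$. It follows that
\[
\mathbb E(S_4\mid S_1=0,S_2=1,S_3=1)=(\ell-1)\alpha+\beta+\chi\sum_j(\beta_j-\beta)^2 .
\]
For the VND chain this expectation is $(\ell-1)\alpha+\beta$. So $\beta_j=\beta$ for all $j$.
\end{proof}

\subsection{Proof of Section~\ref{sec:cont}}\label{app:cont}
\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $G$ and $G'$ be the generators of the two occupation processes. Condition on $S_1=0$, which has positive probability, and restart the clock. Every jump changes the level. Consider the event that the sum passes through the levels $0=r_0,r_1,\dots,r_k$ and then stays in the last one for longer than $t_k$. Its density with respect to the first $k$ sojourn times $t_0,\dots,t_{k-1}$ is
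\[
\sum_{n_0=o,\ n_i\in\cN_{r_i}}\ \prod_{i=1}^kG_{n_{i-1},n_i}\ \prod_{i=0}^ke^{-q(n_i)t_i}.
\]
The same formula holds for the second system. All coefficients are nonnegative, and distinct exponentials are linearly independent.

Every $n$ is the endpoint of a path with a positive coefficient. Hence $q(n)$ is a value of $q'$ on the same level. Since $q$ is injective on each level, counting shows that $q'$ is too, and that there is a level preserving permutation $\pi$ of $\cN$ with $q'(\pi n)=q(n)$. Comparing coefficients shows that every path and its image under $\pi$ have the same product of rates. Dividing this product for a path by the one for the path without its last step gives $G'_{\pi n,\pi n'}=G_{n,n'}$ whenever $|n|\ne|n'|$.

Join two occupation vectors by an edge if they differ by the jump of one emitter. Since all rates of the first system are positive, $\pi$ maps edges to edges. So it is an automorphism of this finite graph, and it fixes $o$. Identify $n$ with the multiset that contains $n_{j,a}$ copies of $(j,a)$ for each $a\ge1$. Its size is the distance of $n$ from $o$.

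Two distinct singletons are adjacent exactly when they have the same type. As $\pi$ preserves levels, it maps $\{(j,a)\}$ to $\{(\sigma(j),a)\}$, where $\sigma$ is a permutation of the types that preserves the amplitudes. The neighbours of $n$ that are closer to $o$ arise by deleting one element. A multiset of size at least two is determined by the set of these deletions: it is their union if there are several, and otherwise it consists of copies of one element. By induction on the size, $\pi$ applies $\sigma$ to each element of every multiset. This gives $\ell_j\le\ell_{\sigma(j)}$ for all $j$, and hence equality. So $\sigma$ is a relabelling, after which $G'=G$. Finally, for $n_{j,a}>0$ and $b\ne a$,
\[
g_j(a,b\mid n)=G_{n,\,n-e_{j,a}+e_{j,b}}/n_{j,a}.\qedhere
\]
\end{proof}

\begin{thebibliography}{}

\bibitem[Allman et~al.(2009)]{AMR}
Allman, E.~S., C.~Matias, and J.~A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Stat.} 37, 3099--3132.

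\bibitem[Ball et~al.(1997)]{Ball}
Ball, F., R.~K. Milne, I.~D. Tame, and G.~F. Yeo (1997). Superposition of interacting aggregated continuous-time Markov chains. \emph{Adv. Appl. Probab.} 29, 56--91.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., M.~Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Dabrowski and McDonald(1992)]{DM}
Dabrowski, A.~R. and D.~McDonald (1992). Statistical analysis of multiple ion channel data. \emph{Ann. Stat.} 20, 1180--1202.

\bibitem[Erd\H{o}s and R\'enyi(1963)]{ER}
Erd\H{o}s, P. and A.~R\'enyi (1963). On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8, 229--243.

\bibitem[Fredkin and Rice(1986)]{FR}
Fredkin, D.~R. and J.~A. Rice (1986). On aggregated Markov processes. \emph{J. Appl. Probab.} 23, 208--214.

\bibitem[Gilbert(1959)]{Gilbert}
Gilbert, E.~J. (1959). On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Stat.} 30, 688--697.

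\bibitem[Huang et~al.(2016)]{Huang}
Huang, Q., R.~Ge, S.~Kakade, and M.~Dahleh (2016). Minimal realization problems for hidden Markov models. \emph{IEEE Trans. Signal Process.} 64, 1896--1904.

\bibitem[Jula Vanegas et~al.(2024)]{JV}
Jula Vanegas, L., B.~Eltzner, D.~Rudolf, M.~Dura, S.~E. Lehnart, and A.~Munk (2024). Analyzing cross-talk between superimposed signals: Vector norm dependent hidden Markov models and applications to ion channels. \emph{Ann. Appl. Stat.} 18, 1445--1470. arXiv:2103.06071.

\bibitem[Kienker(1989)]{Kienker}
Kienker, P. (1989). Equivalence of aggregated Markov models of ion-channel gating. \emph{Proc. R. Soc. Lond. B} 236, 269--309.

\bibitem[Larget(1998)]{Larget}
Larget, B. (1998). A canonical representation for aggregated Markov processes. \emph{J. Appl. Probab.} 35, 313--324.

\bibitem[Petrie(1969)]{Petrie}
Petrie, T. (1969). Probabilistic functions of finite state Markov chains. \emph{Ann. Math. Stat.} 40, 97--115.

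\bibitem[Porta et~al.(2012)]{Porta}
Porta, M., P.~L. Diaz-Sylvester, J.~T. Neumann, A.~L. Escobar, S.~Fleischer, and J.~A. Copello (2012). Coupled gating of skeletal muscle ryanodine receptors is modulated by Ca$^{2+}$, Mg$^{2+}$, and ATP. \emph{Am. J. Physiol. Cell Physiol.} 303, C682--C697.

\bibitem[Requadt et~al.(2024)]{R24}
Requadt, R., M.~Fink, P.~Kubica, C.~Steinem, A.~Munk, and H.~Li (2024). Robust inference of cooperative behaviour of multiple ion channels in voltage-clamp recordings. arXiv:2403.13197.

\bibitem[Requadt and Li(2026)]{RL}
Requadt, R. and H.~Li (2026). Inferring cooperativity from pooled measurements. arXiv:2607.03088.

\bibitem[Yakowitz and Spragins(1968)]{YS}
Yakowitz, S.~J. and J.~D. Spragins (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Stat.} 39, 209--214.

\end{thebibliography}
\end{document}
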